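\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\win}{\mathsf{win}}

\title{Two polynomial-space algorithms for deciding explicitly given regular games in single-exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rabin, Streett, McNaughton and coloured M\"uller games are standard models in verification and synthesis. Liang, Khoussainov and Xiao decided these games in time single-exponential in the number $n$ of positions, using a table of exponential size. In polynomial space, the known worst-case time bounds are $2^{\Theta(n\log n)}$. We show that the table is unnecessary when the games are explicitly given. Rabin and Streett games on bipartite arenas can be decided in time $2^n$, up to a polynomial factor, with $O(n)$ words of memory. For every fixed $\varepsilon>0$, McNaughton and coloured M\"uller games can be decided in time $(2+\varepsilon)^n$, up to a polynomial factor, in space polynomial in the input length.

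The first algorithm rests on a structural theorem. Every bipartite arena has a set of fewer than $2^n$ positional strategies that contains an optimal strategy for every Rabin condition, and the base $2$ in this statement is best possible. The method extends to the exact values of stochastic Rabin games, with base at most $4$. Finally, we show that a single-exponential, polynomial-space algorithm for winning conditions given by Boolean formulas would improve the running time of Savitch's simulation.
\end{abstract}

\section{Introduction}

A reactive system and its environment can be modelled as two players who move a token through a finite graph forever. The specification says which sets of vertices may be visited infinitely often, and a winning strategy is a correct controller. Finding the winner is NP-complete for Rabin conditions \cite{EJ} and PSPACE-complete for McNaughton and coloured M\"uller conditions \cite{HD}. It is therefore natural to ask how much exponential time these games need, and whether that time can be achieved with a feasible amount of memory. We study this question in the setting of Liang, Khoussainov and Xiao \cite{LKX23}.

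\begin{definition}
An {\bf arena} $\A=(V_0,V_1,E)$ is a finite directed graph on the disjoint union $V=V_0\cup V_1$, with $E\subseteq (V_0\times V_1)\cup(V_1\times V_0)$, in which every {\bf position} $v\in V$ has a non-empty set $E(v)$ of successors. Player $\sigma$ chooses the successor at positions of $V_\sigma$. A {\bf play} is an infinite path $\rho$, and $\Inf(\rho)$ is the set of positions that it visits infinitely often.
\end{definition}

\begin{definition}
The {\bf regular games} on $\A$ are the following. In each case we say when Player 0 wins a play $\rho$ with $X=\Inf(\rho)$. Player 1 wins the other plays.
\begin{enumerate}
\item A {\bf M\"uller game} is given by $\Omega\subseteq 2^V$. Player 0 wins if $X\in\Omega$.
\item A {\bf McNaughton game} is given by $W\subseteq V$ and $\Omega\subseteq 2^W$. Player 0 wins if $X\cap W\in\Omega$.
\item A {\bf coloured M\"uller game} is given by $c:V\to C$ and $\Omega\subseteq 2^C$. Player 0 wins if $c(X)\in\Omega$.
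\item A {\bf Rabin game} is given by pairs $(A_1,B_1),\dots,(A_k,B_k)$ of subsets of $V$. Player 0 wins if, for some $i$, the set $X$ meets $A_i$ and avoids $B_i$.
\item A {\bf Streett game} is given by the same data. Player 0 wins if there is no such $i$.
\item A {\bf KL game} is given by pairs $(u_1,S_1),\dots,(u_k,S_k)$ with $u_i\in V$ and $S_i\subseteq V$. Player 0 wins if $u_i\in X\subseteq S_i$ for some $i$.
\end{enumerate}
A game $\G$ is {\bf explicitly given} if the input lists the arena and all of these data, including every member of $\Omega$. We write $|\G|$ for the length of the input and $n$ for $|V|$.
\end{definition}

Regular games are determined \cite{McN,Zie}: the set $V$ splits into the sets $\Win_0$ and $\Win_1$ from which Player 0 and Player 1, respectively, have winning strategies. To {\bf decide} a game is to compute these two sets.

\section{Background}

\subsection{Known algorithms}

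The classical algorithms are recursive \cite{McN,NRY,Zie}. They need little space, but their time bounds contain the factorial of $|W|$ or $|C|$. Algorithms based on universal trees keep a factorial term. Majumdar, Sa\u{g}lam and Thejaswini decide Rabin games in time $\tilde O(n|E|\,k!^{1+o(1)})$ and polynomial space \cite{MST}. Hausmann, Jurdzi\'nski and Piterman extend this approach to Streett and Emerson--Lei games \cite{HJP}. Explicitly given M\"uller games are the exception, as they can be decided in polynomial time \cite{Horn,LKTX}.

Liang, Khoussainov and Xiao removed the factorial by dynamic programming over subarenas. They decided all regular games with base $3$ in \cite{LKX23}, and with base $2$ in \cite{LKX24}. Their algorithms store information about all subarenas, and in \cite{LKX24} they name the large space as a limitation. In polynomial space, the same paper obtains time $O(n!\,n(|E|+kn))$ for Rabin games and $O(|C|!\binom{n}{|C|}n|E|)$ for coloured M\"uller games. Di Stasio and Vardi recently gave another $2^{O(n)}$ algorithm for Rabin games, again by storing the solutions of subproblems \cite{DV}.

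Thus one has had to choose between exponential space and a worst-case time bound of $2^{\Theta(n\log n)}$. We know of no earlier algorithm that avoids both, for any of the classes (2)--(6).

\subsection{Basic concepts}

The input is read-only, and space means working space. A word has $O(\log|\G|)$ bits. The notation $O^*$ hides factors polynomial in $|\G|$.

A {\bf positional strategy} of Player 0 is a map $f:V_0\to V_1$ with $f(u)\in E(u)$. Let $\Win(f)$ be the set of positions from which all plays consistent with $f$ are won by Player 0. Clearly $\Win(f)\subseteq\Win_0$. We call $f$ {\bf optimal} if $\Win(f)=\Win_0$.

\begin{fact}[\cite{EJ,Zie}]\label{F:positional}
In every Rabin game, Player 0 has an optimal positional strategy.
\end{fact}

If a non-empty set $X\subseteq V$ induces an arena, then $\G(X)$ denotes the game restricted to $X$. Such a set is a {\bf $\sigma$-trap} if $E(v)\subseteq X$ for all $v\in X\cap V_\sigma$. A player {\bf fully wins} a game if the player wins it from every position. The next fact is needed only in Section~\ref{S:formulas}.

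\begin{fact}[{\cite[Section 4]{LKX23}}]\label{F:traps}
Let $\G$ be a M\"uller game. Put $\sigma=0$ if $V\in\Omega$, and $\sigma=1$ otherwise. Player $\sigma$ fully wins $\G$ if and only if Player $\sigma$ fully wins $\G(X)$ for every $\sigma$-trap $X\subsetneq V$.
\end{fact}

\section{Our contribution}

Our main result is that all explicitly given regular games can be decided in single-exponential time and polynomial space simultaneously, with essentially the base that was known for exponential space.

\begin{theorem}\label{T:main}
Let $\G$ be an explicitly given regular game on a bipartite arena with $n$ positions.
\begin{enumerate}
\item A Rabin, Streett or KL game with $k$ pairs can be decided in time $O(2^n\sqrt n\,(|E|+kn))$ with $O(n)$ words of space.
\item For every $0<\varepsilon\le1$, a M\"uller, McNaughton or coloured M\"uller game can be decided in time $(2+\varepsilon)^n|\G|^{O(1/\varepsilon)}$ and space $|\G|^{O(1/\varepsilon)}$.
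\end{enumerate}
\end{theorem}

The paper has three parts.
\begin{itemize}
\item An arena can have $2^{\Theta(n\log n)}$ positional strategies. We show that fewer than $2^n$ of them suffice for all Rabin conditions at once, and that each of these has a code of $n-1$ bits (Theorem~\ref{T:universal}). This gives the first algorithm. We also prove that the base $2$ is optimal for sets of strategies that depend only on the arena (Theorem~\ref{T:lower}). Section~\ref{S:applications} applies the method to stochastic games and to quantum algorithms.

\item For coloured M\"uller games, winning strategies may need a large memory, so a different method is required. We use a recursion in which few distinct calls lie within a short distance of any given call. Small tables that are repeatedly erased then suffice (Theorem~\ref{T:coloured}).

\item We give evidence that the explicit representation matters. If M\"uller games given by Boolean formulas can be decided in time $O^*(2^{o(n\log n)})$ and polynomial space, then nondeterministic space $N$ can be simulated deterministically in time $2^{o(N^2)}$ and polynomial space (Theorem~\ref{T:savitch}).
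\end{itemize}

The table compares running times, up to factors polynomial in $|\G|$ and for fixed $\varepsilon$.

\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Known, & Known, & This paper,\\
 & exponential space & polynomial space & polynomial space\\
\hline
Rabin, Streett, KL & $2^n$ \cite{LKX24} & $n!$ \cite{LKX24}, \ $k!^{1+o(1)}$ \cite{MST} & $2^n$\\
Coloured M\"uller & $2^n$ \cite{LKX24} & $|C|!\binom{n}{|C|}$ \cite{LKX24} & $(2+\varepsilon)^n$\\
McNaughton & $2^n$ \cite{LKX24} & $|W|!$ \cite{NRY} & $(2+\varepsilon)^{|W|}$\\
\hline
\end{tabular}
\end{center}

\section{Deciding Rabin games}

\subsection{Ordered strategies}

\begin{definition}
For a linear order $\prec$ on $V_1$, let $f_\prec(u)$ be the $\prec$-least element of $E(u)$. Strategies of the form $f_\prec$ are {\bf ordered}. A set of positional strategies is {\bf universal} for $\A$ if it contains an optimal strategy for every Rabin game on $\A$.
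\end{definition}

We combine two facts from different areas. The first is implicit in the progress measures of Klarlund and Kozen \cite{KK}. Our proof uses an auxiliary arena in the manner of Ohlmann \cite{Ohl}, because this argument also works for stochastic games.

\begin{lemma}\label{L:ordered}
Every Rabin game $\G$ has an optimal strategy that is ordered.
\end{lemma}
\begin{proof}
Build a game $\G'$ with the same Rabin pairs as follows. Delete the edges that leave $V_0$. For each non-empty $S\subseteq V_1$, add a Player 1 position $[S]$ and a Player 0 position $\langle S\rangle$. Add the edges
\[
u\to[E(u)]\quad(u\in V_0),\qquad [S]\to\langle T\rangle\quad(S\subseteq T),\qquad \langle T\rangle\to v\quad(v\in T).
\]
The new positions belong to no Rabin pair.

Let $f$ be an optimal positional strategy in $\G$. In $\G'$, Player 0 can answer each sequence $u,[E(u)],\langle T\rangle$ by $f(u)$, since $f(u)\in E(u)\subseteq T$. So she wins $\G'$ from every position of $\Win_0(\G)$. By Fact~\ref{F:positional}, one positional strategy $g$ wins $\G'$ from all these positions.

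Put $T_1=V_1$. While $T_i\ne\emptyset$, put $v_i=g(\langle T_i\rangle)$ and $T_{i+1}=T_i\setminus\{v_i\}$. Order $V_1$ by $v_1\prec v_2\prec\cdots$. If $f_\prec(u)=v_i$, then $E(u)\subseteq T_i$.

Take a play of $\G$ that starts in $\Win_0(\G)$ and is consistent with $f_\prec$. Replace each move $u,v_i$ of Player 0 by $u,[E(u)],\langle T_i\rangle,v_i$. The result is a play of $\G'$ consistent with $g$, so it satisfies the Rabin condition. Hence so does the original play.
\end{proof}

There are $|V_1|!$ orders, so this lemma alone does not remove the factorial. The point is that the orders induce far fewer strategies. Define the {\bf load} of a positional strategy $f$ to be the vector $\ell_f(v)=|f^{-1}(v)|$, where $v\in V_1$. The next lemma is the game form of a known description of the vertices of Minkowski sums of simplices \cite{Pos,BBM}.

\begin{lemma}\label{L:load}
If $f$ is ordered, $g$ is positional and $\ell_g=\ell_f$, then $g=f$.
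\end{lemma}
\begin{proof}
Let $f=f_\prec$, and let $r(v)$ be the rank of $v$ in $\prec$. Then
\[
\sum_{u\in V_0}r(g(u))=\sum_{v\in V_1}r(v)\ell_g(v)=\sum_{v\in V_1}r(v)\ell_f(v)=\sum_{u\in V_0}r(f(u)).
\]
Since $r(g(u))\ge r(f(u))$ for each $u$, equality holds for each $u$.
\end{proof}

\begin{theorem}\label{T:universal}
In every arena with $n$ positions, the ordered strategies form a universal set of size at most $\binom{n-1}{|V_0|}$. Each ordered strategy has a code of $n-1$ bits from which, given the arena, it can be recovered in polynomial time.
\end{theorem}
\begin{proof}
The set is universal by Lemma~\ref{L:ordered}. Write the entries of $\ell_f$ in unary and separate them by zeros. This word has $|V_0|$ ones and $|V_1|-1$ zeros, and by Lemma~\ref{L:load} it determines $f$. To decode it, make $\ell_f(v)$ copies of each $v\in V_1$, join each $u\in V_0$ to the copies of its successors, and find a perfect matching. The matching is a positional strategy with load $\ell_f$, so it is $f$.
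\end{proof}

\subsection{Algorithm 1}

The ordered strategies can be listed directly, without computing matchings.

\begin{lemma}\label{L:list}
If an arena has $K$ ordered strategies, then they can be listed in time $O(Kn|E|)$ with $O(n)$ words of space.
\end{lemma}
\begin{proof}
Let $V_0=\{u_1,\dots,u_p\}$, and let $f$ be a partial strategy defined on $u_1,\dots,u_i$. Let $H_f$ be the directed graph on $V$ that has, for each $j\le i$, the arc $f(u_j)\to u_j$ and the arcs $u_j\to v$ for $v\in E(u_j)\setminus\{f(u_j)\}$.

We claim that $f$ extends to an ordered strategy if and only if $H_f$ is acyclic. If $f_\prec$ extends $f$, then every path $v\to u_j\to v'$ has $v\prec v'$, so there is no cycle. Conversely, a topological order of $H_f$, restricted to $V_1$, induces a strategy that extends $f$.

Suppose that $H_f$ is acyclic. Setting $f(u_{i+1})=v$ preserves acyclicity exactly when $H_f$ has no non-empty path from $E(u_{i+1})$ to $v$. One graph search finds all these admissible $v\in E(u_{i+1})$. It takes time $O(|E|)$ and $O(n)$ words, because the arcs of $H_f$ can be read from $f$ and the input.

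Traverse the tree of acyclic partial strategies depth first. Store only the current $f$, and recompute the admissible successors whenever a node is entered or re-entered. By the claim, the leaves are exactly the ordered strategies. Hence the tree has at most $Kp$ edges.
\end{proof}

The evaluation of one strategy is standard \cite{EL}. We include it to check the space bound.

\begin{lemma}\label{L:evaluate}
For a positional strategy $f$ in a Rabin game, $\Win(f)$ can be computed in time $O(n(|E|+kn))$ with $O(n)$ words of space.
\end{lemma}
\begin{proof}
Let $\A_f$ be the arena with the moves of Player 0 restricted to $f$. Start with $X=V$ and repeat the following round until nothing changes. Compute the strongly connected components of $\A_f$ restricted to $X$. Then delete each $v$ such that, for some $i$, we have $v\in A_i$ and the component of $v$ avoids $B_i$. There are at most $n+1$ rounds, and each takes time $O(|E|+kn)$ and $O(n)$ words.

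If Player 1 wins a play of $\A_f$, then its infinity set is strongly connected and meets $B_i$ whenever it meets $A_i$. So none of its positions is ever deleted. Conversely, each final component that contains an edge is the infinity set of a play won by Player 1. Thus $\Win(f)$ consists of the positions that cannot reach such a component in $\A_f$.
\end{proof}

\begin{figure}[H]\centering\small
\begin{tabular}{l}
\textbf{Input}: A Rabin game $\G$.\\
\textbf{Output}: $\Win_0$, $\Win_1$ and an optimal positional strategy.\\
$X\leftarrow\emptyset$;\\
\textbf{for} each ordered strategy $f$ \textbf{do} \hfill (Lemma~\ref{L:list})\\
\quad compute $\Win(f)$; \hfill (Lemma~\ref{L:evaluate})\\
\quad \textbf{if} $|\Win(f)|\ge|X|$ \textbf{then} $X\leftarrow\Win(f)$, $f^*\leftarrow f$;\\
\textbf{return} $X$, $V\setminus X$ and $f^*$
\end{tabular}
\caption{Algorithm 1}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{T:main}(1)]
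Every $\Win(f)$ is contained in $\Win_0$, and by Lemma~\ref{L:ordered} equality holds for some ordered $f$. So Algorithm 1 is correct. The bounds follow from Theorem~\ref{T:universal}, Lemmas~\ref{L:list} and~\ref{L:evaluate}, and $\binom{n-1}{|V_0|}=O(2^n/\sqrt n)$. A Streett game is a Rabin game with the players exchanged. A KL pair $(u,S)$ is the Rabin pair $(\{u\},V\setminus S)$.
\end{proof}

\subsection{The size of universal sets}

We now show that Theorem~\ref{T:universal} has the right base. We need arenas in which typical load vectors are close to the loads of ordered strategies. The construction borrows the idea of spatial coupling from coding theory \cite{KRU}.

\begin{lemma}\label{L:many}
For every $\gamma>0$ there are arbitrarily large $p$ and bipartite graphs with sides $U$ and $Y$ such that $|U|\le|Y|=p$, no vertex of $U$ is isolated, and the following holds. As $\prec$ ranges over the linear orders of $Y$, there are at least $4^{(1-\gamma)p}$ distinct maps $f_\prec:U\to Y$, where $f_\prec(u)$ is the $\prec$-least neighbour of $u$.
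\end{lemma}
\begin{proof}
Fix a small $\delta\in(0,1/3)$, and put $\eta=\delta/2$ and $\theta=(1+\delta)/(2+\delta)$. We will choose integers $T$, $r$ and $M$, in this order. Put $p=TM$.

\emph{The graph.} Split each of two $p$-element sets $U$ and $Y$ into $T$ types of $M$ vertices. Independently, join each $u\in U$ of type $i$ to each $v\in Y$ of type $j\ge i$ with probability $\eta/M$. Give each $v\in Y$ an independent capacity $d(v)$, with $\Pr[d(v)=a]=(1-\theta)\theta^a$ for $a\ge0$. The mean capacity is $1+\delta$.

\emph{The order.} Initially all vertices of $U$ are unserved. While some unlisted $v\in Y$ has at most $d(v)$ unserved neighbours, append the first such $v$ to a list and declare its neighbours served. When this stops, append the rest of $Y$ in a fixed order. The list is a linear order $\prec$ with two properties.
\begin{enumerate}
\item[(a)] The map $f_\prec$ sends at most $d(v)$ served vertices to $v$.
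\item[(b)] If $u$ remains unserved, then each neighbour $v$ of $u$ has at least $d(v)$ other neighbours that remain unserved.
\end{enumerate}

\emph{Few vertices remain unserved.} Consider a rooted tree whose levels alternate between $U$-nodes and $Y$-nodes with capacities. Call every $U$-node $0$-stuck. Call a $U$-node $(r+1)$-stuck if each of its children $v$ has at least $d(v)$ children that are $r$-stuck. By (b) and induction, if $u$ remains unserved and its ball of radius $2r$ is a tree, then $u$ is $r$-stuck in that tree.

We use the standard local limit of sparse random graphs with finitely many types \cite[Chapter 3]{vdH}. For fixed $T$ and $r$, as $M\to\infty$, this ball converges in distribution to the first $2r$ generations of a branching process. In this process a $U$-node of type $i$ has $\mathrm{Poisson}(\eta)$ children of each type $j\ge i$, and a $Y$-node of type $j$ has $\mathrm{Poisson}(\eta)$ children of each type $i\le j$. All offspring numbers and capacities are independent.

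Let $R_i^{(r)}$ be the probability that a root of type $i$ is $r$-stuck. A capacity exceeds an independent $\mathrm{Poisson}(\mu)$ variable with probability $\phi(\mu)=\theta e^{-(1-\theta)\mu}$. Therefore $R_i^{(0)}=1$ and
\[
R_i^{(r+1)}=\exp\Big(-\eta\sum_{j=i}^{T}\phi(\mu_j^{(r)})\Big),\qquad\text{where}\quad \mu_j^{(r)}=\eta\sum_{i=1}^{j}R_i^{(r)}.
\]
This recursion is monotone and continuous. So its values decrease to limits $R_i$ and $\mu_j$ that satisfy the same equations. Put $R_{T+1}=1$ and $\mu_0=0$. For $1\le j\le T$ we have $R_{j+1}=R_je^{\eta\phi(\mu_j)}$ and $\mu_j-\mu_{j-1}=\eta R_j\le\eta$. Hence
\[
R_{j+1}-R_j\ \ge\ \eta R_j\phi(\mu_j)\ =\ (\mu_j-\mu_{j-1})\phi(\mu_j)\ \ge\ e^{-\eta}\int_{\mu_{j-1}}^{\mu_j}\phi(x)\,dx.
\]
Summing over $j$ gives $\int_0^{\mu_T}\phi\le e^\eta$. But $\int_0^\infty\phi=1+\delta>e^\eta$. Thus $\mu_T$ is bounded by a constant that depends on $\delta$ and not on $T$.

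The average of $R_1,\dots,R_T$ is $\mu_T/(\eta T)$. Choose $T$ so that it is below $\delta/4$, and then $r$ so that the average of the $R_i^{(r)}$ is below $\delta/4$. For all large $M$, the expected number of unserved vertices is at most $\delta p/4$. Fix a graph for which this bound holds in expectation over the capacities alone.

\emph{Counting.} Call $d$ good if at most $\delta p$ vertices remain unserved and $p\le\sum_v d(v)\le(1+2\delta)p$. By Markov's inequality and the law of large numbers, $d$ is good with probability at least $1/2$ when $M$ is large. A single good vector has probability at most $(1-\theta)^p\theta^p\le4^{-p}$. So there are at least $4^p/2$ good vectors.

Delete the isolated vertices of $U$; none of them is ever served. For a good $d$, let $f$ be the resulting map $f_\prec$, and let $y(v)$ count the served vertices sent to $v$. Then $\sum_v y(v)\ge(1-\delta)p$. By (a), the vectors $d-y$ and $\ell_f-y$ are non-negative, and each has sum at most $b=\lfloor3\delta p\rfloor$. Together with $f$, they determine $d$. So each $f$ arises from at most
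\[
\binom{p+b}{b}^2=2^{O(\delta\log(1/\delta))p}
\]
good vectors. Taking $\delta$ small enough proves the lemma.
\end{proof}

\begin{theorem}\label{T:lower}
For every $0<\varepsilon<1$ there are arbitrarily large arenas in which every universal set has at least $(2-\varepsilon)^n$ strategies, where $n$ is the number of positions.
\end{theorem}
\begin{proof}
Take a graph from Lemma~\ref{L:many} and direct its edges from $U$ to $Y$. Put $V_0=U\cup\{h_0\}$ and $V_1=Y\cup\{h_1\}$. Add the edge $h_0\to h_1$, the edges $h_1\to u$ for $u\in U$, and the edges $v\to h_0$ for $v\in Y$. Then $n\le2p+2$.

For $f=f_\prec$, consider the Rabin pairs
\[
A_v=f^{-1}(v),\qquad B_v=\{v'\in Y: v\prec v'\}\qquad(v\in Y).
\]
In a play consistent with $f$, let $v$ be the $\prec$-greatest position of $Y$ visited infinitely often. The play satisfies $(A_v,B_v)$. So $f$ wins from every position.

Let $g$ be a positional strategy with $g(u)\ne f(u)$ for some $u\in U$, and let Player 1 always move from $h_1$ to $u$. The infinity set is $\{h_0,h_1,u,g(u)\}$. It meets $A_v$ only for $v=f(u)$, and it meets $B_{f(u)}$ because $f(u)\prec g(u)$. So $g$ loses. Hence a universal set contains every $f_\prec$. Taking $\gamma$ small enough gives the bound.
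\end{proof}

\section{Deciding coloured M\"uller games and McNaughton games}

We treat the three remaining classes together. Let $W\subseteq V$, $c:W\to C$ and $\Omega\subseteq2^C$, and let Player 0 win $\rho$ if $c(\Inf(\rho)\cap W)\in\Omega$. We may assume that $c$ is onto, after deleting the unused colours and the members of $\Omega$ that contain them.

\subsection{A recursion with few nearby calls}

Define
\[
\mathcal Z=\{C\}\cup\Omega\cup\{D\setminus\{a\}: a\in D\in\Omega\}.
\]
Its size $z$ is at most $1+(n+1)|\Omega|$. This is where we use the explicit representation. Each $D\in\mathcal Z$ has an owner and a set of children in $\mathcal Z$.
\begin{itemize}
\item If $D\in\Omega$, its owner is Player 0, and its children are the sets $D\setminus\{a\}$ with $a\in D$.
\item If $D\notin\Omega$, its owner is Player 1, and its children are the subsets of $D$ that belong to $\Omega$.
\end{itemize}
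In both cases the children are proper subsets of $D$, and the following holds:
\begin{equation}\label{E:owner}
\text{every subset of $D$ that is contained in no child of $D$ is winning for the owner of $D$.}
\end{equation}

Put $\Out(D)=\{v\in W:c(v)\notin D\}$. For $Y\subseteq\Out(D)$, let $\G[D,Y]$ be the game that stops as soon as the token is in $\Out(D)$, possibly at the start. Player 0 wins a stopped play if its last position is in $Y$. Plays that never stop are judged as in $\G$. This game is determined, since it becomes a M\"uller game when the stops are replaced by winning and losing cycles. Let $F(D,Y)$ be the winning set of Player 0 in it. Then $\Win_0=F(C,\emptyset)$.

Fix $D$ and $Y$. For $X\subseteq V$, put
\begin{align*}
\Pre(X)&=\{v\in V_0:E(v)\cap X\ne\emptyset\}\cup\{v\in V_1:E(v)\subseteq X\},\\
\widehat X&=Y\cup(\Pre(X)\setminus\Out(D)).
\end{align*}
With $D'$ ranging over the children of $D$, define
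\[
\Phi(X)=\begin{cases}
\widehat X\cap\bigcap_{D'}F(D',\widehat X\cap\Out(D'))&\text{if }D\in\Omega,\\[2pt]
\widehat X\cup\bigcup_{D'}F(D',\widehat X\cap\Out(D'))&\text{if }D\notin\Omega.
\end{cases}
\]
If $D$ has no children, this means $\Phi(X)=\widehat X$. The operator $\Phi$ is monotone. The next lemma is a variant of the fixpoint characterisation over Zielonka trees in \cite{HLP}.

\begin{lemma}\label{L:fixpoint}
The set $F(D,Y)$ is the greatest fixed point of $\Phi$ if $D\in\Omega$, and the least fixed point otherwise.
\end{lemma}
\begin{proof}
Suppose that Player 0 owns $D$, and first let $X=F(D,Y)$. Considering the first move shows that $X=\widehat X$. A winning strategy in $\G[D,Y]$ keeps the token in $X$. It therefore also wins $\G[D',X\cap\Out(D')]$ for each child $D'$: a play either stops in $X$, or avoids $\Out(D')\supseteq\Out(D)$ forever and is won. Thus $X\subseteq\Phi(X)$.

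Now let $X$ be any set with $X\subseteq\Phi(X)$. We show that Player 0 wins $\G[D,Y]$ from $X$. If $D$ has no children, she uses $X\subseteq\widehat X$ to stay in $X$. The play then stops in $Y$, or is infinite and won by \eqref{E:owner}.

Otherwise she plays in phases, taking the children in cyclic order. A phase for $D'$ starts in $X$, and in it she follows a winning strategy for $\G[D',\widehat X\cap\Out(D')]$. If the phase never ends, she wins. If it ends, it does so at some $v\in\widehat X\cap\Out(D')$. There are two cases.
\begin{itemize}
\item If $v\in\Out(D)$, then $v\in Y$ and she wins.
\item Otherwise $c(v)\in D\setminus D'$ and $v\in\Pre(X)$. She ensures that the next position is in $X$, and starts the next phase there.
\end{itemize}
If there are infinitely many phases, the colours seen infinitely often form a subset of $D$ contained in no child. She wins by \eqref{E:owner}. So $F(D,Y)$ is the greatest $X$ with $X\subseteq\Phi(X)$, which is the greatest fixed point.

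This argument used only \eqref{E:owner} and the fact that children are subsets of $D$. If Player 1 owns $D$, apply it with the players exchanged and take complements, using determinacy.
\end{proof}

So $F(D,Y)$ is obtained by applying $\Phi$ at most $n+1$ times, starting from $V$ or from $\emptyset$. This makes at most $(n+1)z$ recursive calls $(D',Y')$. Each of them satisfies
\begin{equation}\label{E:extend}
\Out(D')\supsetneq\Out(D)\qquad\text{and}\qquad Y'\cap\Out(D)=Y.
\end{equation}
By transitivity, \eqref{E:extend} holds for all calls below $(D,Y)$ in the recursion.

\subsection{Algorithm 2}

Fix an integer $h\ge1$. The {\bf band} of a call $(D,Y)$ is $\lfloor|\Out(D)|/h\rfloor$. We keep one table for each band, and erase it whenever the recursion enters that band from a lower one. The algorithm starts with $\mathrm{Solve}(C,\emptyset,-1)$.

\begin{figure}[H]\centering\small
\begin{tabular}{l}
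\textbf{Function} $\mathrm{Solve}(D,Y,j)$, where $j$ is the band of the caller.\\
\textbf{Output}: $F(D,Y)$.\\
$i\leftarrow\lfloor|\Out(D)|/h\rfloor$;\\
\textbf{if} $i>j$ \textbf{then} erase table $i$;\\
\textbf{if} table $i$ has a value for $(D,Y)$ \textbf{then return} it;\\
\textbf{if} $D\in\Omega$ \textbf{then} $X\leftarrow V$ \textbf{else} $X\leftarrow\emptyset$;\\
\textbf{repeat}\\
\quad $X\leftarrow\Phi(X)$, computing each $F(D',Y')$ by $\mathrm{Solve}(D',Y',i)$;\\
\textbf{until} $X$ is unchanged;\\
store $X$ for $(D,Y)$ in table $i$;\\
\textbf{return} $X$
\end{tabular}
\caption{Algorithm 2}
\end{figure}

\begin{theorem}\label{T:coloured}
Let $0<\varepsilon\le1$, and let $\Omega$ be given as a list. For a suitable $h$, Algorithm 2 decides $\G$ in time $(2+\varepsilon)^{|W|}|\G|^{O(1/\varepsilon)}$ and space $|\G|^{O(1/\varepsilon)}$.
\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{L:fixpoint}, since the tables hold only correct values.

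Call an invocation an \emph{entry} if $i>j$. Consider an entry $(D,Y)$ in band $i$. Bands never decrease along the recursion, so table $i$ is not erased again before this entry returns. Every other call $(D',Y')$ in band $i$ during this period satisfies \eqref{E:extend} and $|\Out(D')\setminus\Out(D)|<h$. It is therefore determined by $D'$ and fewer than $h$ further bits.

So the table receives at most $z2^h$ values during this period. Each is computed once, because by \eqref{E:extend} a call does not recur during its own evaluation. These evaluations directly make at most $a=(n+1)z^22^h$ calls in total.

Consequently the entries form a tree in which every node has at most $a$ children. The band increases along each edge of this tree, so its height is at most $|W|/h$. Choose
\[
h=\big\lceil(2/\varepsilon)\log_2\big((n+1)z^2\big)\big\rceil.
\]
Then the number of entries is at most
\[
2a^{|W|/h}\le2\cdot2^{(1+\varepsilon/2)|W|}\le2(2+\varepsilon)^{|W|}.
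\]
The work for one entry, excluding the entries below it, is $2^h|\G|^{O(1)}$. There are at most $n+1$ tables and at most $n+1$ active calls, so the space is also $2^h|\G|^{O(1)}$. Finally, $2^h=|\G|^{O(1/\varepsilon)}$.
\end{proof}

Since $|W|\le n$, this proves Theorem~\ref{T:main}(2). The proof does not use that the arena is bipartite.

\section{M\"uller games given by formulas}\label{S:formulas}

Suppose now that $\Omega\subseteq2^V$ is described by a Boolean formula with one variable for each position, as in Emerson--Lei games. Dynamic programming still runs in single-exponential time, since it only needs to test membership in $\Omega$. We show that removing its table would have a consequence in complexity theory. The reduction plays out Savitch's recursion \cite{Sav} on shrinking sets of positions. To save a logarithmic factor, it stores data in a write-once memory code of the kind introduced by Rivest and Shamir \cite{RS}.

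\begin{lemma}\label{L:reduction}
For every $s\ge2$ there is an arena $\A_s$ with $O(s^2/\log s)$ positions that has the following property. For every directed graph $H$ on $\{0,1\}^s$ and vertices $x,y$, there is a M\"uller condition $\Omega$ on $\A_s$ such that Player 0 fully wins if and only if $H$ has a path from $x$ to $y$. Given $x$, $y$ and a formula for the arc relation of $H$, a formula for $\Omega$ can be built in polynomial time.
\end{lemma}
\begin{proof}
\emph{Registers.} Put $m=\lceil\log_2s\rceil+2$. A block is a copy of $\mathbb F_2^{m+1}$, and a register consists of $\lceil s/m\rceil$ blocks. Let $V_1$ be the disjoint union of three registers.

A set $P\subseteq V_1$ gives each block a value: the first $m$ coordinates of the sum of its elements missing from $P$. The content of a register is obtained by concatenating its block values, keeping the first $s$ bits, and adding an offset modulo $2$. The three offsets are $x$, $y$ and $0^s$.

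If at most $2s$ elements of a block are missing, then its value can be changed by any $\Delta\in\mathbb F_2^m$ by deleting exactly two more elements. Indeed, the block splits into $2^m>2s$ pairs of the form $\{e,e+(\Delta,1)\}$, and one of these pairs is intact.

\emph{The game.} Put $V_0=\{1,\dots,s\}\times\{0,1\}$, and include all edges between $V_0$ and $V_1$ in both directions. The arena has $O(s^2/\log s)$ positions. For a binary word $\beta$ of length at most $s$, put
\[
Q_\beta=V_0\setminus\{(i,\beta_i):i\le|\beta|\}.
\]
Each $\beta$ assigns the roles left, right and spare to the registers. For the empty word, these are the first, second and third register. Appending $0$ exchanges right and spare, and appending $1$ exchanges left and spare.

Call $P\subseteq V_1$ \emph{$\beta$-legal} if each block of each register misses exactly $2t$ elements, where $t$ is the number of prefixes of $\beta$ at which that register is spare. The prefixes include the empty word and $\beta$. For $P\subseteq V_1$ and $Q\subseteq V_0$, put $P\cup Q$ into $\Omega$ in exactly these cases:
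\begin{itemize}
\item $Q$ is not of the form $Q_\beta$;
\item $Q=Q_\beta$ with $|\beta|<s$, and $P$ is $\beta$-legal;
\item $Q=Q_\beta$ with $|\beta|=s$, the set $P$ is $\beta$-legal, and the left content equals the right content or has an arc to it in $H$.
\end{itemize}
Apart from one arc test, this definition uses only counting, parity and products of permutations of three objects. These have uniform circuits of depth $O(\log s)$, and hence formulas of polynomial size. This proves the last assertion of the lemma.

\emph{Subgames.} In what follows all sets $P$ and $Q$ are non-empty. Since all edges are present, one player fully wins $\G(P\cup Q)$. Write $\win(P,Q)$ if it is Player 0. This property is preserved when $P$ grows or $Q$ shrinks. The $0$-traps of this subgame are the sets $P\cup Q'$ with $Q'\subseteq Q$, and its $1$-traps are the sets $P'\cup Q$ with $P'\subseteq P$. So Fact~\ref{F:traps} gives:
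\begin{enumerate}
\item[(a)] if $P\cup Q\in\Omega$, then $\win(P,Q)$ holds if and only if $\win(P,Q')$ holds for all $Q'\subsetneq Q$;
\item[(b)] if $P\cup Q\notin\Omega$, then $\win(P,Q)$ holds if and only if $\win(P',Q)$ holds for some $P'\subsetneq P$.
\end{enumerate}
From these we derive:
\begin{enumerate}
\item[(c)] $\win(P,Q_\beta)$ holds if and only if there is $P'\subseteq P$ such that $P'\cup Q_\beta\in\Omega$ and, if $|\beta|<s$, both $\win(P',Q_{\beta0})$ and $\win(P',Q_{\beta1})$ hold.
\end{enumerate}
For the forward direction, take a minimal $P'\subseteq P$ with $\win(P',Q_\beta)$, and use (b) and then (a). For the converse, we prove $\win(P',Q')$ for all $Q'\subseteq Q_\beta$ by induction on $|Q'|$. If $Q'=Q_{\beta'}$ with $\beta'\ne\beta$, then $\beta'$ extends $\beta$. So $Q'$ is contained in $Q_{\beta0}$ or $Q_{\beta1}$, and monotonicity applies. In all other cases $P'\cup Q'\in\Omega$, and (a) applies. Thus $\win(P',Q_\beta)$ holds, and hence so does $\win(P,Q_\beta)$.

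\emph{Correctness.} Call $P$ \emph{ready for $\beta$} if it is legal for $\beta$ with its last letter removed, or if $\beta$ is empty and $P=V_1$. The $\beta$-legal subsets of such a $P$ are those obtained by deleting two elements from each block of the spare register. This deletion leaves the left and right contents unchanged. It can give the spare register any content, since at most $2s$ elements of each block were missing.

We claim that, for $P$ ready for $\beta$, the property $\win(P,Q_\beta)$ holds if and only if $H$ has a path of length at most $2^{s-|\beta|}$ from the left content to the right content. For $|\beta|=s$ this is (c). For $|\beta|<s$, by (c) and downward induction, $\win(P,Q_\beta)$ says that there is a vertex $w$, the new spare content, with paths of length at most $2^{s-|\beta|-1}$ from the left content to $w$ and from $w$ to the right content. This proves the claim. For the empty word it is the statement of the lemma.
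\end{proof}

\begin{theorem}\label{T:savitch}
Suppose that M\"uller games with $n$ positions, whose winning condition is given by a Boolean formula, can be decided in time $O^*(2^{o(n\log n)})$ and polynomial space. Then every language in $\mathrm{NSPACE}(N)$, where $N$ is the input length, can be decided deterministically in time $2^{o(N^2)}$ and polynomial space simultaneously.
\end{theorem}
\begin{proof}
Take a one-tape nondeterministic machine for the language that uses linear space and has a unique accepting configuration for each input length. Its configurations have $s=O(N)$ bits, and its one-step relation has a formula of polynomial size. Lemma~\ref{L:reduction} gives an equivalent game of polynomial size with $n\log n=O(N^2)$.
\end{proof}

Savitch's algorithm gives time $2^{O(N^2)}$, and we know of no polynomial-space simulation in time $2^{o(N^2)}$. For monotone formulas the reduction gives an unconditional bound. On a fixed arena, whether Player 0 fully wins is a monotone Boolean function of the $2^n$ bits that record which sets belong to $\Omega$.

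\begin{corollary}
On the arenas $\A_s$, every monotone formula for this function has size $2^{\Omega(n\log n)}$.
\end{corollary}
\begin{proof}
Fix $x\ne y$. In the proof of Lemma~\ref{L:reduction}, each of the $2^n$ bits is a constant or the indicator of one arc of $H$. Substitution gives a monotone formula for reachability between two fixed vertices in graphs with $2^s$ vertices. By Karchmer and Wigderson \cite{KW}, such a formula has size $2^{\Omega(s^2)}$.
\end{proof}

\section{Applications}\label{S:applications}

Ordered strategies are useful beyond the games defined in the introduction. A {\bf stochastic Rabin game} is played on a finite directed graph without dead ends, which need not be bipartite. Besides the positions of the two players, it has random positions, where the successor is drawn from a given rational distribution. The value of a position is the largest probability with which Player 0 can guarantee the Rabin condition.

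We use two results from Chatterjee, de Alfaro and Henzinger \cite{CAH}. First, Player 0 has a pure positional strategy that guarantees the value from every position. Second, the probabilities guaranteed by a fixed positional strategy can be computed in polynomial time, by solving a Markov decision process with a Streett objective.

\begin{theorem}
In a stochastic Rabin game with $n$ positions and explicitly listed pairs, the exact values and an optimal positional strategy of Player 0 can be computed in time $O^*(4^n)$ and polynomial space. The time is $O^*(2^n)$ if no successor of a Player 0 position belongs to Player 0.
\end{theorem}
\begin{proof}
We may assume $V_0\ne\emptyset$. Let $Y$ be the set of successors of Player 0 positions, and define ordered strategies by linear orders on $Y$. Build $\G'$ as in Lemma~\ref{L:ordered}, with $Y$ in place of $V_1$.

In $\G'$, Player 0 can ignore the sets chosen by Player 1 and follow an optimal strategy of $\G$. So the values of the original positions do not decrease. Take an optimal positional strategy $g$ of $\G'$, and define $\prec$ from $g$ as before. A strategy of Player 1 against $f_\prec$ lifts to a strategy against $g$: he moves from $[E(u)]$ to $\langle T_i\rangle$ when $f_\prec(u)=v_i$. After the new positions are erased, the two distributions on plays coincide. Hence $f_\prec$ is optimal in $\G$.

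Lemmas~\ref{L:load} and~\ref{L:list} apply to the bipartite graph between $V_0$ and a disjoint copy of $Y$. So there are at most $2^{|V_0|+|Y|}$ ordered strategies, and we can list them in polynomial space. Evaluate each of them, and keep one with the largest sum of guaranteed probabilities. Finally, $|V_0|+|Y|\le2n$ in general, and $|V_0|+|Y|\le n$ if $Y\cap V_0=\emptyset$.
\end{proof}

In particular, Rabin and Streett games on non-bipartite graphs can be decided in time $O^*(4^n)$ and polynomial space. The short codes also allow us to use general search methods.

\begin{corollary}
For an explicitly given Rabin game on a bipartite arena with $n$ positions, the question whether $v\in\Win_0$ reduces in polynomial time to the satisfiability of a Boolean circuit with $n-1$ inputs. Such games can be decided by a bounded-error quantum algorithm in time $O^*(2^{n/2})$ with polynomially many qubits.
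\end{corollary}
\begin{proof}
The circuit decodes its input as in Theorem~\ref{T:universal}, and rejects if the input is not the load of a positional strategy. Otherwise it obtains a strategy $f$ and tests $v\in\Win(f)$ by Lemma~\ref{L:evaluate}. For the second statement, apply Grover's search \cite{Gro} to this circuit for each $v$, with $O(\log n)$ repetitions.
\end{proof}

\section{Conclusion}

Single-exponential time for explicitly given regular games does not require exponential space. Several questions remain. Theorem~\ref{T:lower} concerns sets of strategies chosen without looking at the winning condition, and it is not a lower bound on running time. Can an algorithm that uses the Rabin pairs during its search achieve a base below $2$ in polynomial space? What is the smallest base for universal sets on non-bipartite graphs, where our results place it between $2$ and $4$? Finally, can coloured M\"uller games be decided in time $O^*(2^n)$ with space bounded by one fixed polynomial in the input length?

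\begin{thebibliography}{99}\small

\bibitem{BBM} C. Benedetti, N. Bergeron and J. Machacek. Hypergraphic polytopes: combinatorial properties and antipode. \emph{Journal of Combinatorics} 10, 2019.

\bibitem{CAH} K. Chatterjee, L. de Alfaro and T. A. Henzinger. The complexity of stochastic Rabin and Streett games. \emph{ICALP}, 2005.

\bibitem{DV} A. Di Stasio and M. Y. Vardi. Rabin games revisited. arXiv:2610.15495, 2026.

\bibitem{EJ} E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. \emph{SIAM Journal on Computing} 29, 1999.

\bibitem{EL} E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. \emph{Science of Computer Programming} 8, 1987.

\bibitem{Gro} L. K. Grover. A fast quantum mechanical algorithm for database search. \emph{STOC}, 1996.

\bibitem{HJP} D. Hausmann, M. Jurdzi\'nski and N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.

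\bibitem{HLP} D. Hausmann, M. Lehaut and N. Piterman. Symbolic solution of Emerson-Lei games for reactive synthesis. arXiv:2305.02793, 2023.

\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press, 2024.

\bibitem{Horn} F. Horn. Explicit Muller games are PTIME. \emph{FSTTCS}, 2008.

\bibitem{HD} P. Hunter and A. Dawar. Complexity bounds for regular games. \emph{MFCS}, 2005.

\bibitem{KW} M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.

\bibitem{KK} N. Klarlund and D. Kozen. Rabin measures and their applications to fairness and automata theory. \emph{LICS}, 1991.

\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory} 57, 2011.

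\bibitem{LKTX} Z. Liang, B. Khoussainov, T. Takisaka and M. Xiao. Connectivity in the presence of an opponent. \emph{ESA}, 2023.

\bibitem{LKX23} Z. Liang, B. Khoussainov and M. Xiao. Two new algorithms for solving M\"uller games and their applications. arXiv:2311.04655, 2023.

\bibitem{LKX24} Z. Liang, B. Khoussainov and M. Xiao. Deciding regular games: a playground for exponential time algorithms. arXiv:2405.07188, 2024.

\bibitem{MST} R. Majumdar, I. Sa\u{g}lam and K. S. Thejaswini. Rabin games and colourful universal trees. arXiv:2401.07548, 2024.

\bibitem{McN} R. McNaughton. Infinite games played on finite graphs. \emph{Annals of Pure and Applied Logic} 65, 1993.

\bibitem{NRY} A. Nerode, J. B. Remmel and A. Yakhnis. McNaughton games and extracting strategies for concurrent programs. \emph{Annals of Pure and Applied Logic} 78, 1996.

\bibitem{Ohl} P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. \emph{TheoretiCS} 2, 2023.

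\bibitem{Pos} A. Postnikov. Permutohedra, associahedra, and beyond. \emph{International Mathematics Research Notices}, 2009.

\bibitem{RS} R. L. Rivest and A. Shamir. How to reuse a ``write-once'' memory. \emph{Information and Control} 55, 1982.

\bibitem{Sav} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4, 1970.

\bibitem{Zie} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}
\end{document}
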